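\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Distributional Index Models with Redundant Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributional index model, conditional distributions are estimated by isotonic distributional regression on a fitted index. The index may be a vector, for example of several regression quantiles. We determine the cost of using $d$ root-$n$ consistent indices when one would have been enough. Up to three indices are free: the uniform rate remains $(\log n/n)^{1/3}$, without sample splitting. From four indices on, the exact worst-case rate is $n^{-(d+1)/(4d)}$, and sample splitting does not help. The loss is caused by roughness of the covariate density. If this density is $\beta$-H\"older along the index, the univariate rate is guaranteed if and only if $(d-1)(1-2\beta)\le 2$. Strictly below this threshold, the estimator is asymptotically equivalent to the one that knows the true index. Above it we find the exact rate, and we show that a jump of the density produces a spurious plateau, whose length we compute.
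\end{abstract}

\section{Introduction}

The distributional index model (DIM) of \citet{HKZ} turns a point prediction into a predictive distribution. An index function is fitted by a classical regression method. The conditional distributions given the index are then estimated by isotonic distributional regression \citep[IDR,][]{HZG}, which only assumes that they increase in the stochastic order. The approach has since been used for uncertainty quantification of model output \citep{Walz} and for censored outcomes \citep{Bladt}.

The available convergence rates concern a scalar index. If the index is known and the conditional distribution functions (CDFs) are Lipschitz in it, IDR converges uniformly at the rate $(\log n/n)^{1/3}$ \citep{MD}. For an estimated index, \citet{HKZ} obtain this rate with sample splitting, and $(\log n/n)^{1/6}$ without. \citet{BHL} prove the $L_2$-rate $n^{-1/3}$ when a linear index and the CDFs are estimated jointly.

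The DIM is however defined for index vectors, and \citet[Section 3.2]{HKZ} suggest taking several regression quantiles as the components. Much less is known in this case. Uniform consistency of IDR under the componentwise order is shown by \citet{HZG}, without a rate. \citet{GG} give $L_2$ guarantees in monotone multi-index models with an index matrix of full rank. For designs which fill a $d$-dimensional cube, $d\ge2$, the minimax root mean squared error of isotonic regression is $n^{-1/(2d)}$ up to logarithms \citep{Han}. This suggests that every additional index is expensive.

We ask what the additional indices cost when they are not needed. To fix ideas, suppose that $Y=\alpha_0^\top X+e$ with independent noise $e$, and that the analyst, who does not know this, takes $d$ regression quantiles as index. All of them estimate the direction $\alpha_0$, with different errors of size $n^{-1/2}$. The index vectors therefore lie in a thin tube around a line. They are totally ordered at large distances, but within a slab of width $n^{-1/2}$ they form a $d$-dimensional partial order on about $n^{1/2}$ points, in which IDR can overfit. None of the above rates applies here, and to our knowledge the question has not been considered.

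The answer depends on $d$ and on the smoothness of the covariate density. In Section \ref{sec:upper}, we show that three indices never affect the rate, and that no fixed number of indices does if the density is H\"older continuous with exponent $1/2$. Strictly below the threshold $(d-1)(1-2\beta)=2$, where $\beta$ is the H\"older exponent, even the limit distribution is that of IDR with the true index. In Section \ref{sec:lower}, we show that the threshold and the rates above it are exact. The lower bounds hold for ordinary quantile regression in a fixed Gaussian linear model. We also derive the limiting shape of the error at a jump of the density.

The proofs show that IDR on the index vectors acts like univariate IDR whose cumulative sum diagram is perturbed by a function that is deterministic given the index coefficients. They use three classical ideas: the description of isotonic estimators by argmax processes \citep{Groeneboom}, the order $N^{1-1/d}$ of the largest noise sum over lower sets of $N$ random points \citep[see][]{Dudley,Han}, and the subadditivity method for Euclidean functionals \citep{BHH,Steele}.

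\section{Model and estimation}

Let $Y$ be a real response and $X\in\R^p$ a covariate vector with
\begin{equation}\label{eq:model}
\PP(Y\le y\mid X)=F_{\alpha_0^\top X}(y),\qquad F_u(y)\ge F_v(y)\ \text{ for } u\le v,\ y\in\R .
\end{equation}
We normalize the first coordinate of $\alpha_0$ to one. Let $U=\alpha_0^\top X$, and let $W$ consist of the last $p-1$ coordinates of $X$. Throughout, a covariate value $x$ is identified with the corresponding pair $(u,w)$.

The estimated index has components $g_{nj}(\hat\alpha_{nj}^\top x)$, $j=1,\dots,d$, where the $g_{nj}$ are strictly increasing and the $\hat\alpha_{nj}$ have first coordinate one. The componentwise order of the index vectors induces the relation
\[
x\preceq x'\quad\text{if}\quad \hat\alpha_{nj}^\top x\le\hat\alpha_{nj}^\top x',\quad j=1,\dots,d .
\]
Given data $(X_i,Y_i)_{i=1}^n$, the IDR $(\hat F_{n;X_i}(y))_{i=1}^n$ minimizes $\sum_{i}(\eta_i-\one\{Y_i\le y\})^2$ subject to $\eta_i\ge\eta_k$ whenever $X_i\preceq X_k$. At a new point $x$, we allow any measurable prediction rule with
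\begin{equation}\label{eq:pred}
\max_{i:\,x\preceq X_i}\hat F_{n;X_i}(y)\le\hat F_{n;x}(y)\le\min_{i:\,X_i\preceq x}\hat F_{n;X_i}(y).
\end{equation}
The \emph{oracle} $\tilde F_{n;x}$ is defined in the same way with $\alpha_0$ in place of every $\hat\alpha_{nj}$. It is univariate IDR on the true index.

\section{Convergence rates}\label{sec:upper}

\subsection{Uniform rate}
The dimensions $p$ and $d$ are fixed, and we make the following assumptions.
\begin{itemize}
\item[(A1)] The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, which satisfies \eqref{eq:model}, and $|U|\le R$, $\|W\|\le R$ for a constant $R$.
\item[(A2)] The functions $u\mapsto F_u(y)$, $y\in\R$, have a common Lipschitz constant $L$.
\item[(A3)] The pair $(U,W)$ has a density $f\le C_2$ with respect to $du\,Q(dw)$, for some probability measure $Q$. On an open interval $I$, the density $f_U$ of $U$ is at least $C_1>0$, and for some $\beta\in[0,1]$,
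\[
|f(u,w)-f(v,w)|\le C_2|u-v|^\beta\quad\text{for all } u,v\in I\text{ and all } w .
\]
\item[(A4)] $\hat\alpha_{nj}-\alpha_0=O_p(n^{-1/2})$ for $j=1,\dots,d$.
\end{itemize}
For $\beta=0$ the H\"older condition is void. We also consider an integrated version of it.
\begin{itemize}
\item[(A3$'$)] For some $\beta'>1/2$ and all $u,v\in I$, $\int|f(u,w)-f(v,w)|\,Q(dw)\le C_2|u-v|^{\beta'}$.
\end{itemize}
For a compact interval $J\subset I$, let $\cX_J=\{(u,w):u\in J,\ \|w\|\le R\}$, and define
\[
\rho_n=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad r_n=n^{-\frac{d+1}{4d-2\beta(d-1)}} .
\]

\begin{thm}[Rate with redundant indices]\label{thm:upper}
If (A1)--(A4) hold, then for every compact interval $J\subset I$,
\[
\sup_{y\in\R,\,x\in\cX_J}|\hat F_{n;x}(y)-F_{\alpha_0^\top x}(y)|=O_p(\rho_n+r_n).
\]
The left-hand side is $O_p(\rho_n)$ if $(d-1)(1-2\beta)\le2$, in particular if $d\le3$ or $\beta\ge1/2$. It is also $O_p(\rho_n)$ for every $d$ if (A3$'$) holds in addition.
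\end{thm}

All proofs are given in the appendices. Assumption (A4) does not restrict the dependence between the index estimators and the data, so the theorem applies both with and without sample splitting. The bound $f\le C_2$ holds if the first covariate has a bounded conditional density given the others, which may be categorical or spline terms. Condition (A3$'$) allows the support of $W$ to move with $u$. It holds with $\beta'=1$ if $X$ is uniform on a cube and $\alpha_0$ has at least two nonzero entries. In contrast to \citet[Theorem 5.1]{HKZ}, we use the linear form of the index, bound the density also outside $I$, and keep $J$ fixed.

The rate $r_n$ has the following informal explanation. The boundary of a level set of $x\mapsto\hat F_{n;x}(y)$ lies in a slab with about $n^{1/2}$ observations. For $d\ge3$, it gains about $(n^{1/2})^{1-1/d}$ in the least squares criterion by winding between them. A gain that is the same in all slabs does not move the boundary. But over a distance $h$ the density may change by $h^\beta$, and the gain by $(n^{1/2}h^\beta)^{1-1/d}$, whereas misplacing the boundary by $h$ costs $nh^2$. These two terms are equal for $h=r_n$.

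\subsection{Comparison with the oracle}
Strictly below the threshold, the redundant indices have no first-order effect at all.

\begin{thm}[Oracle property]\label{thm:oracle}
Assume (A1)--(A4), and either $(d-1)(1-2\beta)<2$ or (A3$'$). Fix $y\in\R$ and $x_0=(u_0,w_0)$ with $u_0\in I$ and $\|w_0\|\le R$. Suppose that $f_U$ is continuous at $u_0$, and that $u\mapsto F_u(y)$ has value $t_0$ and derivative $-\sigma<0$ at $u_0$. Then $\hat F_{n;x_0}(y)-\tilde F_{n;x_0}(y)=o_p(n^{-1/3})$, and
\[
n^{1/3}\big(\hat F_{n;x_0}(y)-t_0\big)\to\Big(\frac{4\sigma t_0(1-t_0)}{f_U(u_0)}\Big)^{1/3}Z
\]
in distribution, where $Z$ maximizes $\mathbb{B}(z)-z^2$ for a two-sided Brownian motion $\mathbb{B}$.
\end{thm}

For the oracle, this limit is classical \citep{Brunk}.

\section{Sharpness}\label{sec:lower}

\subsection{Lower bound}
A lower bound requires that the $d$ indices really are different. We assume the following.
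\begin{itemize}
\item[(A5)] $p=d$, and $\Delta_n=n^{(d-1)/2}|\det(\hat\alpha_{n1},\dots,\hat\alpha_{nd})|$ satisfies $1/\Delta_n=O_p(1)$.
\end{itemize}

\begin{thm}[Exactness of the rate]\label{thm:lower}
Let $(d-1)(1-2\beta)>2$. There are a linear model $Y=\alpha_0^\top X+e$ with independent standard normal noise, which does not depend on $n$ and satisfies (A1)--(A3) with exponent $\beta$, and a compact interval $J\subset I$, with the following property. For all index estimators satisfying (A4) and (A5) and every $\delta>0$, there is a $c>0$ such that for large $n$, with probability at least $1-\delta$,
\begin{gather*}
\sup_{y\in\R,\,x\in\cX_J}|\hat F_{n;x}(y)-F_{\alpha_0^\top x}(y)|\ge c\,r_n,\\
\int_{\cX_J}\int_0^1\big(\hat F_{n;x}(y)-F_{\alpha_0^\top x}(y)\big)^2\,dy\,\PP(X\in dx)\ge \frac{c\,r_n^2}{(\log n)^2}.
\end{gather*}
\end{thm}

The integral is a lower bound for the excess of the expected continuous ranked probability score (CRPS) at a new observation over that of the true CDFs. So the loss is not an artifact of the supremum norm. For $\beta=0$, the exponent of the uniform rate is $1/3$ for $d\le 3$, $5/16$ for $d=4$ and $3/10$ for $d=5$, and it decreases to $1/4$.

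Quantile regression satisfies (A4) and (A5) in this model. Indeed, in a Gaussian linear model with bounded covariates and nonsingular $\mathrm{Cov}(X)$, the slope vectors at $d$ distinct levels, fitted with an intercept, are jointly asymptotically normal around $\alpha_0$ with nonsingular covariance \citep[Theorem 4.2]{KB}. Division by the first coordinates is a smooth map of full rank. Hence $\Delta_n$ converges in distribution to the absolute determinant of a nondegenerate Gaussian matrix, which is positive almost surely. The same is true if the quantiles are fitted on a separate sample of size proportional to $n$.

\subsection{Jumps of the design density}
The design in Theorem \ref{thm:lower} is irregular at many points. The next result shows that in the simplest product design, a single jump of any size suffices to lose the univariate uniform rate. We write $\cC=[-1/2,1/2]^{d-1}$.

\begin{thm}[Plateau at a jump]\label{thm:jump}
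Assume (A1)--(A5) with $d\ge4$ and $\beta=0$, so that $r_n=n^{-(d+1)/(4d)}$. Let $W$ be uniform on $\cC$ and independent of $U$. Suppose that $f_U$ has left and right limits $f_-<f_+$ at $u_0\in I$, and that $u\mapsto F_u(y)$ has value $t_0$ and derivative $-\sigma<0$ at $u_0$. Then for every $z\ne0$, uniformly in $w\in\cC$,
\[
\frac{\hat F_{n;(u_0+zr_n,w)}(y)-F_{u_0+zr_n}(y)}{r_n}=\sigma\max(H_n+z,0)\,\one\{z<0\}+o_p(1),
\]
where
\[
H_n=\bigg(\frac{2\kappa_d(t_0)\,\Delta_n^{1/d}\,\big(f_+^{1-1/d}-f_-^{1-1/d}\big)}{\sigma f_-}\bigg)^{1/2}
\]
and $\kappa_d(t_0)\in(0,\infty)$ depends only on $d$ and $t_0$.
\end{thm}

To first order, the estimate is thus constant on the interval $(u_0-H_nr_n,u_0)$, on the side with fewer data, and it drops back to the true curve at $u_0$. The error depends on the sample only through the determinant $\Delta_n$. It always has the same sign, so averaging over a fixed number of sample splits does not remove it. The constant $\kappa_d(t_0)$ is defined as a limit in the proof of Lemma \ref{lem:limit}.

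\section{Discussion}

A vector of regression quantiles gives a DIM some protection against effects, such as heteroscedasticity, that one index cannot capture. We have determined what this protection costs when it is unnecessary. For smooth designs it is asymptotically free, and for rough designs the rate is always faster than $n^{-1/4}$, far from the rates of $d$-dimensional isotonic regression. The loss that remains is due to the estimator and not to the problem, since by Theorem \ref{thm:upper} the average of the $d$ normalized indices always attains $\rho_n$.

Our results are asymptotic for fixed $d$, and the constants may grow quickly with $d$. They do not say at which sample sizes the threshold becomes visible. We have also not derived the limit distribution on the threshold, for example for three indices at a jump, where the overfitting gain and the Brownian fluctuations have the same order. Finally, it would be interesting to treat a true index of dimension $k\ge2$ that is fitted with $d>k$ components.

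\appendix
\section{Auxiliary results}

We assume $d\ge2$, since a single index can be repeated. Put $q=1-1/d$ and $e_n=n^{1/4}\log n$. The definition of $r_n$ implies that for all $h>0$,
\begin{equation}\label{eq:balance}
(n^{1/2}h^\beta)^q=nh^2\,(r_n/h)^{2-\beta q},\qquad\text{where } 2-\beta q\ge1 .
\end{equation}
We can write $\hat\alpha_{nj}^\top x=u+\hat\gamma_j^\top w$. Fix $M\ge1$, and let
\[
\cG=\{\gamma=(\gamma_1,\dots,\gamma_d):\max_j\|\gamma_j\|\le Mn^{-1/2}\},\qquad \eps=MRn^{-1/2}.
\]
As $M$ is arbitrary, it suffices to prove the theorems on the event $\{\hat\gamma\in\cG\}$, intersected with $\{\Delta_n\ge1/M\}$ under (A5). All statements are for large $n$. The constants $C,c>0$ may change from line to line. They may depend on $M$, $J$, $d$ and the model, but not on $n$ or on the parameters $\gamma,y,t,s$ below.

For $\gamma\in\cG$, write $x\preceq_\gamma x'$ if $u+\gamma_j^\top w\le u'+\gamma_j^\top w'$ for all $j$. A set $A$ is a lower set if $x\preceq_\gamma x'$ and $x'\in A$ imply $x\in A$. Let $\cA(s)$ be the family of lower sets in $\R^p$ that contain $(s+\eps,0)$ but not $(s+2\eps,0)$. We call these two points the anchors. Within $\{\|w\|\le R\}$, every $A\in\cA(s)$ contains $\{u\le s\}$ and is contained in $\{u\le s+3\eps\}$, so it is undetermined only in the slab $T_s=\{s<u\le s+3\eps,\ \|w\|\le R\}$. For $y\in\R$ and $t\in[0,1]$, let $\xi_i=\one\{Y_i\le y\}-t$ and
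\[
S(s)=\sum_{i:\,U_i\le s}\xi_i,\qquad G(s)=\max_{A\in\cA(s)}\sum_{i:\,X_i\in A\cap T_s}\xi_i .
\]
Then $S(s)+G(s)$ is the largest sum of the $\xi_i$ over a set in $\cA(s)$. Let $\cS=\eps\mathbb{Z}\cap[-R-1,R+1]$. Expectations of $S$ and $G$ are always taken for fixed $(\gamma,y,t,s)$, and random values are inserted afterwards.

\begin{lem}\label{lem:switch}
Suppose that every subinterval of $I$ of length $\eps$ contains some $U_i$. For all $\gamma\in\cG$, $y$ and $t$, there is a maximizer $\hat s$ of $S+G$ over $\cS$ such that the IDR with respect to $\preceq_\gamma$ satisfies, for all $x=(u,w)\in\cX_J$,
\[
\hat F_{n;x}(y)>t\ \text{ if } u\le\hat s-3\eps,\qquad \hat F_{n;x}(y)\le t\ \text{ if } u>\hat s+6\eps .
\]
\end{lem}

\begin{proof}
Let $\eta_i=\hat F_{n;X_i}(y)$. The residuals $\one\{Y_i\le y\}-\eta_i$ have a nonpositive sum over every lower set, and they sum to zero over $A_t=\{X_i:\eta_i>t\}$ \citep[Section 1.3]{RWD}. So for every lower set $A$,
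\[
\sum_{X_i\in A}\xi_i\le\sum_{X_i\in A}(\eta_i-t)\le\sum_{X_i\in A_t}(\eta_i-t)=\sum_{X_i\in A_t}\xi_i .
\]
The lower set generated by $A_t$ and $(-R-1/2,0)$ meets the sample in $A_t$ and belongs to $\cA(\hat s)$ for some $\hat s\in\cS$. This $\hat s$ maximizes $S+G$. Moreover, $\eta_i>t$ if $U_i\le\hat s$, and $\eta_i\le t$ if $U_i>\hat s+3\eps$. For $x\in\cX_J$, choose $U_i\in[u+2\eps,u+3\eps]$ and $U_k\in[u-3\eps,u-2\eps]$. Then $X_k\preceq_\gamma x\preceq_\gamma X_i$, and the claim follows from \eqref{eq:pred}.
\end{proof}

Lemma \ref{lem:conc} shows that the gain $G$ is nearly deterministic. Its uniformity in $\gamma$ makes sample splitting unnecessary.

\begin{lem}\label{lem:conc}
There are events $E_n$ with $\PP(E_n)\to1$ on which the condition of Lemma \ref{lem:switch} holds and, for all $\gamma\in\cG$, $y\in\R$, $t\in[0,1]$ and $s,s'\in\cS$,
\[
|G(s)-\E G(s)|\le e_n,\qquad |S(s)-S(s')-\E(S(s)-S(s'))|\le C(n|s-s'|\log n)^{1/2}.
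\]
\end{lem}

\begin{proof}
The condition of Lemma \ref{lem:switch} fails with probability at most $Cn^{1/2}\exp(-C_1n\eps/2)$.

Let $V$ be a statistic, and let $V^{(i)}$ be its value when observation $i$ is deleted. Suppose that $|V-V^{(i)}|\le\one\{X_i\in T\}$ for a set $T$ with $\PP(X\in T)\le\pi$. The $i$th increment of the Doob martingale of $V$ equals that of $V-V^{(i)}$. It is therefore bounded by $2$ and has conditional variance at most $\pi$. The inequality of \citet{Freedman} gives
\begin{equation}\label{eq:freedman}
\PP(|V-\E V|\ge a)\le2\exp\big(-a^2/(2n\pi+4a/3)\big),\qquad a>0.
\end{equation}

Partition $\cG$ into sets in which each $\gamma_j$ varies by at most $n^{-3}$, and $[0,1]$ into intervals of length $1/n$. Partition the $y$-axis into the $k/n$-quantiles of $Y$, $0<k<n$, and the open intervals that they leave. This gives polynomially many cells for $(\gamma,y,t)$. Fix a cell and $s\in\cS$, and let $G^+$ and $G^-$ be the supremum and infimum of $G(s)$ over the cell. Both satisfy \eqref{eq:freedman} with $\pi=3C_2\eps$.

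The traces of $\cA(s)$ on the sample are determined by the restriction of $\preceq_\gamma$ to the sample and the two anchors. Each $U_i+\gamma_j^\top W_i$ has a density bounded by $C_2$. Hence this restriction is the same throughout the cell, except with probability $O(n^2\cdot n^{-3})$. If it is the same, then $G^+-G^-$ is at most one plus the number of $i$ for which $\one\{Y_i\le y\}$ varies over the cell, and this number has mean at most one. Otherwise, $G^+-G^-\le2n$. So $\E(G^+-G^-)\le C$.

Now take $a=C(n\pi\log n)^{1/2}$ with $C$ large. Since $n\pi\ge cn^{1/2}$, a union bound over the cells and $s$ proves the first inequality. The second follows in the same way, with $\pi=C_2|s-s'|$.
\end{proof}

We compare $\E G(s)$ with the gain from pure noise. Let $\mu$ be a measure on $T_0$ with mass $|\mu|\le1$. Take $n$ independent points, each of which falls into $T_0$ according to $\mu$ or is discarded with probability $1-|\mu|$. Attach independent marks $\zeta_i$ such that $\zeta_i+t$ is Bernoulli with mean $t$, and define
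\[
\Phi(\mu)=\E\max_{A\in\cA(0)}\sum_{\text{points in }A}\zeta_i .
\]
Let $\mu_s$ be the law of $(U-s,W)$ restricted to $T_0$, and let $\tau(s)=\sup_{s\le u\le s+3\eps}|F_u(y)-t|$.

\begin{lem}\label{lem:gain}
\begin{itemize}
\item[(i)] $|\E G(s)-\Phi(\mu_s)|\le Cn^{1/2}\tau(s)$.
\item[(ii)] $\Phi(\mu)\le\Phi(\mu+\mu')\le\Phi(\mu)+\Phi(\mu')$ if $|\mu+\mu'|\le1$, and $\Phi(\mu)\le n|\mu|$.
\item[(iii)] If $\mu\le\omega\,du\,Q(dw)$ with $\omega\le C_2$, then $\Phi(\mu)\le C\{(n^{1/2}\omega)^q+e_n\}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The relation $\preceq_\gamma$ is translation invariant. Given $X_i\in T_s$, one can couple $\xi_i$ and $\zeta_i$ so that they differ, by one, with probability at most $\tau(s)$. The expected number of points in $T_s$ is at most $3C_2n\eps$.

(ii) Generate a sample from $\mu+\mu'$ as the union of red points from $\mu$ and blue points from $\mu'$. Maximizing for each color separately gives the upper bound. For the lower bound, choose $A$ optimally for the red points. The blue marks are centered and independent of this choice and of all locations, so their expected contribution is zero. The last inequality holds because $|\zeta_i|\le1$.

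(iii) Let $N=n^{1/2}\omega$. By (ii) we may assume $N\ge1$. On $T_0$, define
\[
z=(u+\gamma_d^\top w)/\eps\in[-1,4],\qquad v=\big((\gamma_j-\gamma_d)^\top w/\eps\big)_{j<d}\in[-2,2]^{d-1}.
\]
Then $z\le z'-\|v-v'\|_\infty$ implies $x\preceq_\gamma x'$. For a lower set $A$, let $\psi(v)$ be the maximum of $-1$ and $\sup\{z'-\|v-v'\|_\infty:x'\in A\cap T_0\}$. This function is $1$-Lipschitz with values in $[-1,4]$, and $\{z<\psi(v)\}\subseteq A\subseteq\{z\le\psi(v)\}$ within $T_0$.

The class of such functions has $2^{-k}$-nets in supremum norm of log-cardinality at most $C2^{k(d-1)}$ \citep[Theorem 2.7.1]{VW}. Let $\psi_k$ be the element of the $k$th net closest to $\psi$, and choose $K$ with $2^K\le N^{1/d}<2^{K+1}$. The indicator of $A$ is the sum of $\one\{z\le\psi_0(v)\}$, the differences $\one\{z\le\psi_k(v)\}-\one\{z\le\psi_{k-1}(v)\}$ for $1\le k\le K$, and a remainder bounded by $\one\{|z-\psi_K(v)|\le2^{-K}\}$. Integrating over $u$ for fixed $w$ shows that a band of height $\eta$ around a graph contains at most $CN\eta$ points in expectation. Bernstein's inequality for finite maxima \citep[Lemma 2.2.10]{VW}, applied at each level and to the centered numbers of points in the last bands, yields
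\[
\Phi(\mu)\le C\sum_{k=0}^K\Big\{\big(N2^{k(d-2)}\big)^{1/2}+2^{k(d-1)}\Big\}+CN2^{-K}.
\]
This is at most $CN^q$ if $d\ge3$, and at most $CN^{1/2}(1+\log N)\le Ce_n$ if $d=2$.
\end{proof}

By (ii), $\Phi(\mu_s)\le\Phi(\mu_s\wedge\mu_{s'})+\Phi((\mu_s-\mu_{s'})_+)\le\Phi(\mu_{s'})+\Phi((\mu_s-\mu_{s'})_+)$. Consequently, on $E_n$ and for all $s,s'\in\cS$ whose slabs lie over $I$,
\begin{equation}\label{eq:key}
|G(s)-G(s')|\le C\big\{m(|s-s'|)+n^{1/2}(\tau(s)+\tau(s'))+e_n\big\},
\end{equation}
where $m(h)=(n^{1/2}h^\beta)^q$ by (A3) and (iii). Under (A3$'$), the bound $\Phi(\mu)\le n|\mu|$ shows that \eqref{eq:key} also holds with $m(h)=n^{1/2}h^{\beta'}$.

The last lemma gives the exact asymptotics of the gain. For $p=d$, let $B$ be the square matrix with rows $n^{1/2}(\gamma_j-\gamma_d)^\top$, $j<d$. For $\gamma=\hat\gamma$ we have $|\det B|=\Delta_n$.

\begin{lem}\label{lem:limit}
Let $p=d\ge3$, and let $\lambda$ be Lebesgue measure on $(0,3\eps]\times\cC$. Let $\omega=\omega_n$ be bounded with $n^{1/2}\omega\to\infty$. For each $t\in(0,1)$ there is a constant $\kappa_d(t)\in(0,\infty)$ such that
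\[
\Phi(\omega\lambda)=\big(\kappa_d(t)\,|\det B|^{1/d}+o(1)\big)(n^{1/2}\omega)^q,
\]
uniformly over $\gamma\in\cG$ with $|\det B|\ge1/M$. For these $\gamma$ and simultaneously for all $t$, one has $\Phi(\omega\lambda)\ge c\min(t,1-t)(n^{1/2}\omega)^q$.
\end{lem}

\begin{proof}
Order the points $(v,z)\in\R^{d-1}\times\R$ by the componentwise order of $\vartheta=(z+v_1,\dots,z+v_{d-1},z)$. Take a Poisson process of intensity $\ell^d$ with independent marks $\zeta$ as above. For a bounded Borel set $D\subset\R^{d-1}$ and $b>0$, let
\[
\Psi_\ell(D,b)=\E\max_A\sum_{\text{points with }v\in D}\zeta\,\big(\one\{(v,z)\in A\}-\one\{z\le0\}\big),
\]
where $A$ runs over the lower sets that contain $(0,0)$ but not $(0,b)$. Only the points in a fixed bounded set contribute. The marks are centered, so the reference set $\{z\le0\}$ may be changed on any fixed bounded region without changing $\Psi_\ell$. As in Lemma \ref{lem:gain}(ii), $\Psi_\ell(D,b)$ is increasing in $\ell$ and $D$, and subadditive in $D$. By scaling, $\Psi_{k\ell}(D,b)=\Psi_\ell(kD,kb)$ for $k>0$.

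\emph{Step 1: the anchors do not matter.} For fixed $D$, $a\in\R^{d-1}$ and $b,b'>0$, we claim that
\begin{equation}\label{eq:anchor}
\Psi_\ell(D-a,b)=\Psi_\ell(D,b')+O(\ell^{d/2}).
\end{equation}
The left-hand side is the value for $D$ with anchors $(a,0)$ and $(a,b)$. A lower set with these anchors contains $(0,-\|a\|_\infty)$ but not $(0,b+\|a\|_\infty)$. So it has anchors $(0,kb')$ and $(0,(k+1)b')$ for one of a fixed finite number of integers $k$. For each $k$, the maximum over the sets with these anchors has mean $\Psi_\ell(D,b')$. Adding a point changes this maximum by at most one, and not at all outside a bounded set. Its variance is therefore $O(\ell^d)$ by the Poincar\'e inequality \citep[Theorem 18.7]{LP}. Taking the maximum over $k$ gives ``$\le$'' in \eqref{eq:anchor}, and the converse follows by symmetry.

\emph{Step 2: the limit for a cube.} Let $\psi(\ell)=\ell^{1-d}\Psi_\ell(\cC,1)$. Cutting $k\cC$ into $k^{d-1}$ unit cubes and using \eqref{eq:anchor} gives $\psi(k\ell)\le\psi(\ell)+C\ell^{1-d/2}$ for $k=2,3$. Since $d\ge3$, the errors are summable under iteration. So the same inequality holds, with a larger constant, for all $k=2^i3^j$. The ratio of consecutive numbers of this form tends to one, and $\Psi_\ell$ increases in $\ell$. Hence $\limsup\psi\le\psi(\ell)+C\ell^{1-d/2}$ for every $\ell$, and $\psi$ has a finite limit $\kappa=\kappa_d(t)$.

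To see that $\kappa>0$, let $\ell$ be an integer. The cube $\{\vartheta\in[1/4,3/4)^d\}$ lies over $\cC$ and strictly between the anchors. Cut it into $\ell^d$ half-open subcubes, labeled by $\{1,\dots,\ell\}^d$. At least $\ell^{d-1}/d$ of the labels have the same coordinate sum, and points in different subcubes with such labels are incomparable. Let $A$ be generated by the origin and those of these subcubes whose mark sum is positive. Each of the subcubes contains a Poisson number of points with mean $2^{-d}$, so it contributes a fixed positive amount in expectation. All other points contribute zero in expectation. Thus $\kappa>0$.

\emph{Step 3: convex sets.} Fix $b$. By scaling and \eqref{eq:anchor}, $\ell^{1-d}\Psi_\ell(D,b)\to\kappa|D|$ for every axis-parallel cube $D$, where $|D|$ is the volume. Divide a large cube into equal subcubes, and let $D$ be a union of some of them. Subadditivity gives $\limsup\ell^{1-d}\Psi_\ell(D,b)\le\kappa|D|$, and likewise for the complement of $D$ in the large cube. The two values add up to at least that of the large cube, so both converge. Every convex subset of the large cube lies between two such unions, whose volumes differ by at most a constant times the mesh. By monotonicity, the convergence holds uniformly over these convex sets.

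\emph{Step 4: conclusion.} Replacing $n$ by a Poisson variable with mean $n$ changes $\Phi(\omega\lambda)$ by at most $n^{1/2}|\omega\lambda|=O(1)$. The map $v=Bw$, $z=n^{1/2}(u-\eps+\gamma_d^\top w)$ is an order isomorphism. It sends the anchors of $\cA(0)$ to $(0,0)$ and $(0,MR)$, and the intensity $n\omega$ to $\ell^d=n^{1/2}\omega/|\det B|$. With the image of $\{u\le0\}$ as reference set, we obtain
\[
\Phi(\omega\lambda)=\Psi_\ell(B\cC,MR)+O(1)=(\kappa|\det B|+o(1))\,\ell^{d-1},
\]
which is the first claim. The mark $\zeta_i$ dominates every centered variable with values in $[-t,1-t]$ in the convex order, in particular a random sign times $\min(t,1-t)$. The maximum that defines $\Phi$ is convex and positively homogeneous in the marks. So $\Phi$ is at least $2\min(t,1-t)$ times its value for $t=1/2$, and the second claim follows.
\end{proof}

\section{Proofs of the theorems}

We work on the events $E_n$, and $\hat s$ is the maximizer from Lemma \ref{lem:switch} for $\gamma=\hat\gamma$.

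\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h$ be the smallest multiple of $\eps$ exceeding $K(\rho_n+r_n)$, where $K\ge1$ is a large constant. Suppose that for some $x=(u,w)\in\cX_J$ and some $y$,
\[
\hat F_{n;x}(y)>t:=F_u(y)+(2L+1)h .
\]
Then $t\in[0,1]$, and $\hat s\ge u-6\eps$ by Lemma \ref{lem:switch}. By (A2) and monotonicity, $t-F_v(y)\ge h$ for all $v\ge u-2h$.

Assume first that $\hat s+3\eps\in I$. Let $s'=\hat s-h\ge u-2h$ and $\tau=t-F_{s'}(y)\ge h$. The interval $[s',\hat s+3\eps]$ lies in $I$, and on it $\tau\le t-F_v(y)\le(1+2L)\tau$. Optimality of $\hat s$, Lemma \ref{lem:conc} and \eqref{eq:key} give
\begin{align*}
0&\le S(\hat s)-S(s')+G(\hat s)-G(s')\\
&\le-C_1nh\tau+C\big\{(nh\log n)^{1/2}+m(h)+n^{1/2}\tau+e_n\big\}.
\end{align*}
The first term in braces is at most $K^{-3/2}nh^2$, and the second is at most $K^{-1}nh^2$ by \eqref{eq:balance}. The other two are $o(nh\tau)$. Since $\tau\ge h$, this is a contradiction for large $K$.

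Otherwise $\hat s+3\eps\ge\sup I$. Let $s'\in\cS\cap[u,u+\eps)$. As $J$ has positive distance from the boundary of $I$, the interval $(s',\hat s]$ has probability at least $c$ under the law of $U$. Lemma \ref{lem:conc} yields $S(\hat s)-S(s')\le-cnh+C(n\log n)^{1/2}$ and $\max_{s\in\cS}|G(s)|\le3C_2n\eps+e_n\le Cn^{1/2}$. Since $nh\ge n^{2/3}$, this again contradicts optimality.

If $\hat F_{n;x}(y)\le t:=F_u(y)-(2L+1)h$, then $\hat s<u+3\eps$, and $F_v(y)-t\ge h$ for $v\le u+2h$. The same two estimates apply, with $s'=\hat s+h$ if $\hat s\in I$, and with $s'\in\cS\cap[u,u+\eps)$ otherwise. The uniform error is therefore at most $(2L+1)h$.

The inequality $r_n\le n^{-1/3}$ is equivalent to $(d-1)(1-2\beta)\le2$. Under (A3$'$) we have $m(h)\le(nh)^{1/2}$, so $r_n$ can be dropped from the definition of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $J$ be a neighborhood of $u_0$. Fix $a\in\R$, and put $t=t_0-\sigma an^{-1/3}$ and $\delta_n=n^{-1/3}\log n$. Theorem \ref{thm:upper} and Lemma \ref{lem:switch}, applied at the points $(u_0\pm\delta_n/2,0)$, show that $|\hat s-u_0|\le\delta_n$ with probability tending to one. By \eqref{eq:key}, $G$ oscillates over $\cS\cap[u_0\pm\delta_n]$ by at most $C\{m(\delta_n)+n^{1/2}\delta_n+e_n\}$. This is $o(n^{1/3})$, either because $\beta'>1/2$, or by \eqref{eq:balance} because $n^{1/3}r_n$ is a negative power of $n$. Hence $\hat z=n^{1/3}(\hat s-u_0)$ maximizes
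\[
\mathbb{M}_n(z)=n^{-1/3}\{S(u_0+zn^{-1/3})-S(u_0)\}
\]
up to $o(1)$, over a grid of vanishing mesh in $[-\log n,\log n]$. The same holds for the corresponding quantity $\tilde z$ of the oracle, which is the case $\gamma=0$.

The process $\mathbb{M}_n$ does not involve $\gamma$, and the usual cube root calculations apply to it \citep{KP}. Its mean is $f_U(u_0)\sigma(az-z^2/2)+o(1+z^2)$ uniformly in $|z|\le\log n$, and $\E\sup_{|z|\le k}(\mathbb{M}_n-\E\mathbb{M}_n)^2\le Ck$. On compact sets, it converges weakly to
\[
\mathbb{M}(z)=\{f_U(u_0)t_0(1-t_0)\}^{1/2}\,\mathbb{B}(z)+f_U(u_0)\sigma(az-z^2/2).
\]
For large $j$, the probability that $\mathbb{M}_n(z)\ge-1$ for some $z$ with $2^j\le|z|\le\min(2^{j+1},\log n)$ is at most $C2^{-3j}$. So $\hat z$ and $\tilde z$ are tight. In every weak limit point of $(\mathbb{M}_n,\hat z,\tilde z)$, both of the last two components maximize $\mathbb{M}$. This maximizer is almost surely unique, and it has the continuous distribution of $a+\{4t_0(1-t_0)/(f_U(u_0)\sigma^2)\}^{1/3}Z$. Thus $\hat z-\tilde z\to0$ in probability, and both have this limit distribution.

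By Lemma \ref{lem:switch}, the events $\{\hat F_{n;x_0}(y)>t\}$, $\{\hat z>0\}$, $\{\tilde z>0\}$ and $\{\tilde F_{n;x_0}(y)>t\}$ now coincide up to probability $o(1)$. As $a$ is arbitrary, this gives the limit distribution. Using a fine finite grid of values of $a$ gives the asymptotic equivalence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $I=(0,1)$ and $J=[1/4,3/4]$. Since $2\sum_{k\ge5}k^{-2}<1/2$, we can place disjoint intervals in $J$ such that, for each $k\ge5$, $\lfloor2^k/k^2\rfloor$ of them have the form $(b-2^{-k},b+2^{-k})$. On the right half of each of them, let $g(u)=c_0\min(u-b,\,b+2^{-k}-u)^\beta$, and let $g=0$ elsewhere. With a suitable $c_0$, $g$ is a bounded $\beta$-H\"older probability density.

Let $X=(U,W)$ and $\alpha_0=(1,0,\dots,0)$. With probability $1/2$, let $W=0$ and let $U$ be uniform on $I$. With probability $1/2$, let $W$ be uniform on $\cC$, and let $U$ be independent of it with density $g$. Then (A1)--(A3) hold, with $Q$ the law of $W$, and $\mathrm{Cov}(X)$ is nonsingular. The assumption on $(d,\beta)$ implies $d\ge4$ and $r_n/\rho_n\to\infty$.

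Fix a small $a\in(0,1)$, and choose $h=2^{-k}\in(ar_n/2,ar_n]$. Take any of the intervals $(b-h,b+h)$ and any $y\in[0,1]$. Let $t=F_{b-h/2}(y)$, which is bounded away from zero and one. We claim that
\begin{equation}\label{eq:avoid}
\hat s\notin[b-7h/8,\,b-h/8].
\end{equation}
Suppose the contrary. Then $\mu_{\hat s}$ is concentrated on the totally ordered set $\{w=0\}$, and Doob's inequality gives $\Phi(\mu_{\hat s})\le C(n\eps)^{1/2}\le e_n$. Let $s'\in\cS$ be closest to $b+h/2$. Then $\mu_{s'}\ge ch^\beta\lambda$, so Lemmas \ref{lem:gain}(ii) and \ref{lem:limit} and \eqref{eq:balance} give $\Phi(\mu_{s'})\ge cnh^2/a$. On $(b-h,b+h)$ we have $|F_u(y)-t|\le2Lh$. By Lemmas \ref{lem:conc} and \ref{lem:gain}(i),
\[
S(s')+G(s')-S(\hat s)-G(\hat s)\ge cnh^2/a-Cnh^2-C\big\{(nh\log n)^{1/2}+n^{1/2}h+e_n\big\},
\]
where $c$ and $C$ do not depend on $a$. The term in braces is $o(nh^2)$. For small $a$ the right-hand side is positive, which contradicts optimality and proves \eqref{eq:avoid}.

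By \eqref{eq:avoid} and Lemma \ref{lem:switch}, either $\hat F_{n;x}(y)>t$ for all $x\in\cX_J$ with $u\in[b-3h/8,b-h/4]$, or $\hat F_{n;x}(y)\le t$ for all $x\in\cX_J$ with $u\in[b-3h/4,b-5h/8]$. The derivative of $u\mapsto F_u(y)$ is bounded away from zero for $u,y\in[0,1]$. In both cases, the error is thus at least $ch$ on a set of covariate values with probability at least $h/16$. This proves the first inequality. The bound holds simultaneously for all $y\in[0,1]$ and for at least $c/(h\log^2n)$ disjoint intervals, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
Let $J$ be a neighborhood of $u_0$. On our event, $H=H_n$ is bounded away from zero and infinity. Let $t=t_0-\sigma ar_n$. The following estimates are uniform over $a$ in bounded sets, so $a$ may depend on the data. By Theorem \ref{thm:upper} and Lemma \ref{lem:switch}, $\hat v=(\hat s-u_0)/r_n=O_p(1)$.

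Let $s_0\in\cS$ be closest to $u_0$, and consider $s=u_0+vr_n\in\cS$ with bounded $v$. Write $f_\pm$ for $f_-$ if $v<0$, and for $f_+$ if $v\ge0$. Since $r_n/\rho_n\to\infty$, Lemma \ref{lem:conc} gives
\[
\frac{S(s)-S(s_0)}{nr_n^2}=f_\pm\sigma(av-v^2/2)+o(1).
\]
Replacing $t$ by $t_0$ changes $\E G(s)$ by $O(n^{1/2}r_n)=o(nr_n^2)$. If $s\notin(u_0-3\eps,u_0)$, then $\mu_s$ lies between $(f_\pm-o(1))\lambda$ and $(f_\pm+o(1))\lambda$. As $nr_n^2=n^{q/2}$, Lemmas \ref{lem:conc}, \ref{lem:gain} and \ref{lem:limit} yield
\[
\frac{G(s)}{nr_n^2}=\kappa_d(t_0)\Delta_n^{1/d}f_\pm^q+o(1).
\]
For $s\in(u_0-3\eps,u_0)$, the right-hand side with $f_+$ is an upper bound. If $\hat s$ is one of these points, we redefine $\hat v=0$, which is a change of $o(1)$. The two values of the gain differ by $f_-\sigma H^2/2$. Hence $\hat v$ maximizes, up to $o_p(1)$, the function
\[
\Lambda_a(v)=\frac\sigma2\begin{cases}f_-\{a^2-(v-a)^2\},&v<0,\\ f_+\{a^2-(v-a)^2\}+f_-H^2,&v\ge0.\end{cases}
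\]

Let $a^*=z$ if $z>0$, and $a^*=\min(z,-H)$ if $z<0$. Fix $\eta>0$ smaller than $|z|$ and than the lower bound for $H$. We claim that $\Lambda_a(v)\le\max\Lambda_a-f_-\sigma\eta^2/8$ if $a=a^*+\eta$ and $v\le z+\eta/2$, and also if $a=a^*-\eta$ and $v\ge z-\eta/2$.
\begin{itemize}
\item If $z>0$, then $a>0$. For $v\ge0$ use $|v-a|\ge\eta/2$. For $v<0$ use $\Lambda_a(v)<0$ and $\Lambda_a(0)=f_-\sigma H^2/2$.
\item If $z<0$ and $a=a^*+\eta$, then $a<0$ and $v<0$. If $a^*=z$, use $|v-a|\ge\eta/2$. If $a^*=-H$, use $\Lambda_a(v)\le f_-\sigma(H-\eta)^2/2\le\Lambda_a(0)-f_-\sigma\eta^2/2$.
\item If $z<0$ and $a=a^*-\eta$, then $a\le-H-\eta$. For $v<0$ use $|v-a|\ge\eta/2$. For $v\ge0$ use $\Lambda_a(v)\le f_-\sigma H^2/2\le\Lambda_a(a)-f_-\sigma\eta^2/2$.
\end{itemize}
So, outside an event of vanishing probability, $\hat v>z+\eta/2$ for $a=a^*+\eta$, and $\hat v<z-\eta/2$ for $a=a^*-\eta$. Since $\eps=o(r_n)$, Lemma \ref{lem:switch} gives, for all $w\in\cC$,
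\[
t_0-\sigma(a^*+\eta)r_n<\hat F_{n;(u_0+zr_n,w)}(y)\le t_0-\sigma(a^*-\eta)r_n .
\]
Finally, $F_{u_0+zr_n}(y)=t_0-\sigma zr_n+o(r_n)$ and $z-a^*=\max(H+z,0)\one\{z<0\}$, and $\eta$ was arbitrarily small.
\end{proof}

\end{document}
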